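# OPTIMAL COUPLING BLOCKS FOR PRECONDITIONED GAOR METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask how fast the GAOR method for a real nonsingular 2×2 block system $Hy=b$ can become when the preconditioner differs from the identity only in its lower left block $K$. We determine all spectra that a real $K$, unrestricted in sign, can produce, and the smallest spectral radius, for every $\omega\ne0$ and all but finitely many $\gamma$. If $H$ is positive stable and satisfies two generic rank conditions, the optimum for $\omega>0$ is $|1-\omega(\det H)^{1/n}|$, and no preconditioner of determinant one does better. For block sizes $p,q\ge2$ and almost every $H$ with positive determinant, this value is reached with at most $n+\min\{p,q\}-2$ nonzero entries in $K$, and at least $n-1$ are needed.

**Keywords** Preconditioner, GAOR method, weighted linear least squares problem, inverse eigenvalue problem, comparison theorem.

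**MSC(2010)** 65F10, 65F08, 15A29.

## 1. Introduction

Consider the real nonsingular system

$$Hy=b,\qquad H=\begin{bmatrix}A&U\\L&D\end{bmatrix},\qquad A=I_p-B,\quad D=I_q-C,\quad n=p+q. \tag{1.1}$$

Such systems occur in weighted linear least squares problems, and the generalized AOR (GAOR) method of Yuan and Jin [15] solves them without inverting $A$ or $D$. For a $q\times p$ matrix $X$, put

$$P_X=\begin{bmatrix}I_p&0\\X&I_q\end{bmatrix}.$$

Applied to $PHy=Pb$ with real parameters $\omega\neq0$ and $\gamma$, the method has the iteration matrix

$$L_{\omega\gamma}(P)=I_n-\omega P_{-\gamma\widehat L}\,PH, \tag{1.2}$$

where $\widehat L$ is the lower left block of $PH$.

Zhou *et al.* [17] used preconditioners $P_K$ with a sparse *coupling block* $K$ read off from $L$. Entries in the diagonal blocks of $P$ were used in [5, 10, 16]. Miao, Wang and Wang [8] merged the two devices and, under sign conditions, compared the merged preconditioners favourably with their constituents. Song [11] gives general comparisons of this kind for the AOR method.

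These comparisons keep $K$ fixed. This suggests a question: *what does the best coupling block achieve, and do the diagonal blocks still help once it is used?* We answer it by finding all characteristic polynomials of the matrices $P_XH$ (Theorem 3.1), and from them the optimal convergence factor (Theorem 4.1). For positive stable matrices satisfying two generic rank conditions, $K$ alone matches the best preconditioner of determinant one (Theorem 4.2). Almost always it needs no more entries than the second preconditioner of [8] has off its diagonal (Theorem 4.3).

The underlying problem is a multiplicative inverse eigenvalue problem. Friedland [4] treated complex diagonal multipliers. Rosenthal and Wang [9] treated varieties of multipliers over algebraically closed fields, for generic or nondegenerate matrices. Their solvability criterion requires a nonconstant determinant, whereas $\det P_X=1$.

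It is also a static output feedback problem with $q$ inputs, $p$ outputs and $n$ states. Kimura's approximate assignment theorem [7] needs $p+q>n$. The theorems of Davison and Wang [2] and X. Wang [13] concern generic systems, and ours are never generic, since feedback cannot change their determinant. Our classification is exact, is over $\mathbb R$, and covers every nonsingular $H$.

Several ideas have precedents. Assigning eigenvalues in stages, as in Lemma 3.2 and Theorem 4.3, goes back to [2, 7]. A real obstruction with two inputs, two outputs and four states was found by Willems and Hesselink [14]. For the additive counterpart, in which $A,U,D$ are fixed and $L$ varies, see Takahashi [12] and the survey [1]. A geometric mean bound like ours occurs in optimal damping [3].

## 2. Preliminaries

We write $\rho$ for the spectral radius and $\chi_G$ for the characteristic polynomial of $G$. A matrix is *positive stable* if its eigenvalues have positive real parts.

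A *pair of type* $(p,q)$, over $\mathbb R$ or $\mathbb C$, consists of an invertible operator $H$ on a space $\mathcal V$ of dimension $n=p+q$ and a subspace $\mathcal W$ of dimension $q$. In (1.1), $\mathcal W$ is spanned by the last $q$ coordinate vectors. The matrices $P_XH$ form the *class*

$$[H]=\{(I+N)H:\ N\mathcal V\subset\mathcal W,\ N\mathcal W=0\}.$$

Congruences between vectors are taken modulo $\mathcal W$. Every $G\in[H]$ satisfies

$$Gv\equiv Hv\quad(v\in\mathcal V),\qquad G^{-1}w=H^{-1}w\quad(w\in\mathcal W). \tag{2.1}$$

A monic polynomial $f$ of degree $n$ over the ground field is *admissible* if $f(0)=(-1)^n\det H$. It is *attainable* if $f=\chi_G$ for some $G\in[H]$. Attainable polynomials are admissible.

The *rank* of the pair is $r=\operatorname{rank}U$. We put

$$\mathcal Y=\mathcal W+H^{-1}\mathcal W,\qquad \mathcal W_j=\mathcal W\cap H^{-1}\mathcal W\cap\dots\cap H^{-j}\mathcal W,$$

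so that $\dim\mathcal Y=q+r$ and $\dim\mathcal W_1=q-r$. A pair with $p,q\geq1$ is *minimal* if

- (C) no proper invariant subspace of $H$ contains $\mathcal W$;
- (O) no nonzero invariant subspace of $H$ lies in $\mathcal W$.

In block form these conditions read

$$\operatorname{rank}[U,AU,\dots,A^{p-1}U]=p,\qquad \operatorname{rank}[U^T,D^TU^T,\dots,(D^T)^{q-1}U^T]=q. \tag{2.2}$$

Under (O), the spaces $\mathcal W_j$ decrease strictly until they vanish.

The *dual* pair $(H^T,\mathcal W^\perp)$ has type $(q,p)$ and rank $r$, and duality exchanges (C) and (O). It has the same attainable polynomials, because $H^T(I+N^T)$ is similar to $(I+N^T)H^T$.

Two structures will be exceptional.

A minimal pair with $n>2$ is *reciprocal* with constant $c$ if $(H+cH^{-1})\mathcal W\subset\mathcal W$. Then $c\ne0$ and $\mathcal Y$ is invariant, so $r=p$. The condition is self-dual, so also $r=q$.

A minimal pair of type $(4,2)$ is *cubic* with constant $c$ if $(H^3+cI)\mathcal W\subset H\mathcal W+H^2\mathcal W$. Then (C) gives $\mathcal V=\mathcal W\oplus H\mathcal W\oplus H^2\mathcal W$, so $r=2$ and $c\ne0$. The dual pairs, of type $(2,4)$, are also called cubic. They have $\mathcal W_2=0$, and their defining condition is

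$$Hw+cH^{-2}w\in\mathcal W\quad\text{whenever } w\in\mathcal W\text{ and }H^{-1}w\in\mathcal W. \tag{2.3}$$

In both structures $c$ is unique, so they, like minimality, are unaffected by complexification. By (2.1), minimality, reciprocity and (2.3) depend only on the class.

**Lemma 2.1** (controller form, [6, Section 6.4]). *Let $U$ have rank $q$ and let (C) hold. Let $\alpha_1\ge\dots\ge\alpha_q\ge1$, with sum $p$, be the controllability indices of $(A,U)$. Let $\Psi(\lambda)$ be block diagonal with blocks $(1,\lambda,\dots,\lambda^{\alpha_j-1})^T$. There are a nonsingular $T$ and a polynomial matrix $Q$ with*

$$(\lambda I-A)T\Psi=UQ,\qquad \det Q=(\det Q_*)\chi_A .$$

*Here column $j$ of $Q$ has degree $\alpha_j$, and the matrix $Q_*$ of leading column coefficients is nonsingular.*

A property holds *generically* if it holds on a nonempty Zariski open set. The next lemma is a standard consequence of Chevalley's theorem.

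**Lemma 2.2.** *A property of a complex vector that is expressed by polynomial equations, logical connectives and quantifiers over $\mathbb C$ either holds generically or fails generically.*

**Lemma 2.3.** *If $z_1,\dots,z_m\in\mathbb C$ and $\prod|z_i|=\tau^m$ with $\tau>0$, then $\max|1-z_i|\ge|1-\tau|$. Equality holds only if all $z_i=\tau$.*

**Proof.** The disc $|1-z|\le|1-\tau|$ lies on one side of the circle $|z|=\tau$ and meets it only at $\tau$. □

## 3. Preconditioned GAOR methods and their spectra

The preconditioners of [8] are

$$\widehat P_i=\begin{bmatrix}I_p+S_i&0\\K_i&I_q+V_i\end{bmatrix},\qquad i=1,2.$$

Here $S_1,V_1$ are supported on the first subdiagonal and $S_2,V_2$ on the first superdiagonal. The block $K_1$ has one entry, and $K_2$ is minus the diagonal part of $L$. Both preconditioners have determinant one. They use $n-1$ and $n+\min\{p,q\}-2$ off-diagonal positions, respectively.

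We drop $S_i,V_i$ and let $K$ be arbitrary. Then $\widehat L=L+KA$, and (1.2) becomes

$$L_{\omega\gamma}(P_K)=I-\omega P_XH,\qquad X=K(I_p-\gamma A)-\gamma L. \tag{3.1}$$

The map $K\mapsto X$ is bijective provided that

$$\det(I_p-\gamma A)\ne0. \tag{3.2}$$

This excludes at most $p$ values of $\gamma$, and never $\gamma=0$. We therefore study the class $[H]$.

First we split off the eigenvalues that cannot move. If $U=0$, none can move, so let $U\neq0$. Let $\mathcal V_-$ be the largest invariant subspace in $\mathcal W$, and $\mathcal V_+$ the smallest one containing $\mathcal W$. The operator induced on $\mathcal V_+/\mathcal V_-$, with the subspace $\mathcal W/\mathcal V_-$, is a minimal pair, which we call the *core*.

Each $G\in[H]$ preserves $\mathcal V_\pm$ and agrees with $H$ on $\mathcal V_-$ and on $\mathcal V/\mathcal V_+$. We call the eigenvalues on these two spaces *fixed*. As $G$ varies, the operator induced on $\mathcal V_+/\mathcal V_-$ runs through the whole class of the core. Thus it suffices to treat minimal pairs.

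We need three lemmas. The first concerns polynomial matrices of order two.

**Lemma 3.1.** *Let $k_1\ge k_2\ge2$ and let $E\in\mathbb R^{2\times2}$ be nonsingular. Let $\mathcal R$ be the set of real $2\times2$ polynomial matrices $R$ with $R(0)=E$ such that column $j$ of $R-\operatorname{diag}(\lambda^{k_1},\lambda^{k_2})$ has degree less than $k_j$. Let $f$ be real and monic of degree $k_1+k_2$, without real zeros, and with $f(0)=\det E$. Then $f=\det R$ for some $R\in\mathcal R$ in each of the following cases:*

(i) $k_1>k_2$;

(ii) $k_1=k_2=k\ge3$ *and $E$ is not scalar;*

(iii) $k_1=k_2=k\ge4$ *and $E=cI$.*

**Proof.** (i) Take $R\in\mathcal R$ with $R_{22}=\lambda^{k_2}+E_{22}$ and $R_{12}=E_{12}+t\lambda$. Since $(E_{12},E_{22})\ne0$, we can choose $t$ so that these are coprime. Write $f-\det R=\lambda h$, where $\deg h\le k_1+k_2-2$. Solve $xR_{22}-yR_{12}=h$ with $\deg y<k_2$. Then $x$ and $y$ have degree at most $k_1-2$. Add $\lambda x$ to $R_{11}$ and $\lambda y$ to $R_{21}$.

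(ii) After a constant real similarity, $E_{12}=E_{22}=1$. Choose a monic $R_{22}$ with $R_{22}(0)=1$ and distinct real zeros $\mu_1,\dots,\mu_k$. Let $\ell_i\neq0$ be the values at $0$ of the Lagrange basis polynomials for these nodes. Consider the function $\sum_i\ell_i^2f(\mu_i)/t_i$ on the convex set

$$t_1<0,\qquad t_2,\dots,t_k>0,\qquad \textstyle\sum_i t_i=1.$$

Since $f>0$, it is unbounded below as $t_1\to0$. Since $k\geq3$, it is unbounded above as $t_2\to0$. So it takes the value $-E_{21}$ at some point $(t_i)$.

Define $R_{12},R_{21}$, of degree less than $k$, by

$$R_{12}(\mu_i)=t_i/\ell_i,\qquad R_{21}(\mu_i)=-\ell_if(\mu_i)/t_i.$$

Their values at $0$ are $1$ and $E_{21}$. Then $R_{11}=(f+R_{12}R_{21})/R_{22}$ is a monic polynomial of degree $k$ with $R_{11}(0)=E_{11}$.

(iii) Let $g$ be monic of degree $k$ with $g(0)=c$. Choose its coefficients of $\lambda^{k-1}$ and $\lambda$ so that $f-g^2=\lambda^2h$ with $\deg h\le2k-4$. Choose its coefficient of $\lambda^2$ so that $g(1)=\sqrt{f(1)}$. Then $h(1)=0$.

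A nonzero real polynomial with a real zero has real factors of every degree up to its own. Hence $h=-xy$ with real $x,y$ of degree at most $k-2$. Take $R_{11}=R_{22}=g$, $R_{12}=\lambda x$ and $R_{21}=\lambda y$. □

Next we describe *deflation*. Let $\mathcal Z$ be a subspace with $\mathcal Z\cap\mathcal W=0$, and let $\Lambda$ be an invertible operator on $\mathcal Z$ with $Hz\equiv\Lambda z$. Then $H\mathcal Z\cap\mathcal W=0$, so we may prescribe $NHz=\Lambda z-Hz$. This gives $G\in[H]$ with $G|_{\mathcal Z}=\Lambda$.

The operator $\bar G$ induced on $\mathcal V/\mathcal Z$, with the image $\bar{\mathcal W}$ of $\mathcal W$, is a pair of type $(p-\dim\mathcal Z,q)$. The maps $N$ for this pair are exactly those induced by the maps $N$ that vanish on $\mathcal W\oplus\mathcal Z$. Hence its class does not depend on the choice of $G$, and

$$\bar f\text{ attainable for the deflated pair}\ \Longrightarrow\ \chi_\Lambda\bar f\text{ attainable for }(H,\mathcal W). \tag{3.3}$$

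Call a pair *regular* if it is minimal, is not reciprocal, and is not a cubic pair of type $(2,4)$.

**Lemma 3.2.** *Let a complex pair with $p\ge2$ be minimal and not reciprocal. For $\lambda\ne0$, put $\mathcal N_\lambda=\{v:Hv\equiv\lambda v\}$. For generic $v\in\mathcal N_\lambda$, deflation by $\mathcal Z=\mathbb Cv$, $\Lambda=\lambda$ is defined and gives a regular pair.*

**Proof.** By (C), $(H-\lambda I)\mathcal V+\mathcal W=\mathcal V$, so $\dim\mathcal N_\lambda=q$. Moreover,

$$\mathcal N_\lambda\cap\mathcal W=\mathcal N_\lambda\cap H^{-1}\mathcal W=\mathcal W_1 .$$

Thus generic $v$ is outside $\mathcal W$, and both $\mathcal N_\lambda+\mathcal W$ and $\mathcal N_\lambda+H^{-1}\mathcal W$ have dimension $q+r$. If $\mathcal N_\lambda\subset\mathcal Y$, then $\mathcal Y=\mathcal N_\lambda+H^{-1}\mathcal W$ is invariant, so $r=p$. Hence

$$r<p\ \Longrightarrow\ v\notin\mathcal Y\text{ for generic }v. \tag{3.4}$$

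By Lemma 2.2, it suffices to show that none of the three possible defects occurs generically. Note that a generic defect would occur, for generic $v$ and any $z\in\mathcal N_\lambda$, at $v+tz$ for all but finitely many $t$.

*Step 1: minimality.* Condition (C) passes to the quotient. By (2.1), condition (O) fails there exactly when

$$v\in\mathcal Y_\mu:=(I-\mu H^{-1})\mathcal W\quad\text{for some }\mu\ne0 .$$

If $r<p$, this is excluded by (3.4).

If $r=p=q$, then $\mathcal V=\mathcal W\oplus H^{-1}\mathcal W$. Define $E$ on $\mathcal W$ by $Hw\equiv-H^{-1}Ew$. It is not scalar, since the pair is not reciprocal. The elements of $\mathcal N_\lambda$ are the vectors $w-\lambda^{-1}H^{-1}Ew$. Such a vector lies in $\mathcal Y_\mu$ only if $Ew=\lambda\mu w$, and generic $w$ is not an eigenvector of $E$.

If $r=p<q$, let $j\ge1$ be maximal with $\mathcal W_j\ne0$, and take $0\neq z\in\mathcal W_j\subset\mathcal N_\lambda$. Then $H^{-1}z\notin\mathcal W$. Also $z\notin\mathcal Y_\mu$ for $\mu\ne0$. Indeed, if $z=(H-\mu I)x$ with $Hx\in\mathcal W$, then $x\in\mathcal W$. The relation $Hx=z+\mu x$ then puts $x$ successively in $\mathcal W_1,\dots,\mathcal W_{j+1}=0$, which is impossible.

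Since $\mathcal N_\lambda+\mathcal W=\mathcal V$ and $p\ge2$, generic $v$ is outside $\mathcal W+\mathbb CH^{-1}z$. The sum $\mathcal Y_\mu+\mathbb CH^{-1}z+\mathbb Cv$ then has dimension $q+2$ at $\mu=0$, hence for all but finitely many $\mu$. For these $\mu$, no $v+tz$ lies in $\mathcal Y_\mu$, because $z\in\mathcal Y_\mu+\mathbb CH^{-1}z$. Each remaining $\mu\neq0$ excludes at most one $t$. So minimality holds generically.

*Step 2: the exceptional structures when $r<p$.* Suppose the deflated pair is generically reciprocal, or generically cubic of type $(2,4)$. By (3.4), its rank is $r$. Therefore $r=p-1\ge2$ and $\mathcal V=\mathcal Y\oplus\mathbb Cv$.

In the reciprocal case $\mathcal W_1=0$, and we put $s=1$, $\mathcal W'=\mathcal W$. In the cubic case $\bar{\mathcal W}_2=0$ and (2.1) give $\mathcal W_2=0$, and we put $s=2$, $\mathcal W'=H\mathcal W_1$. In both cases $\mathcal W=\mathcal W_1\oplus\mathcal W'$, and $H^{-s}$ induces an isomorphism $\mathcal W'\to\mathcal Y/\mathcal W$.

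Let $\varphi$ be the functional with kernel $\mathcal Y$ and $\varphi(v)=1$. The assumed structure gives

$$Hw+cH^{-s}w\equiv\varphi(Hw)\,v\qquad(w\in\mathcal W').$$

The functional $\varphi\circ H$ vanishes on $\mathcal W_1$. It does not vanish on $\mathcal W$, since $\mathcal Y$ is not invariant. So it is nonzero on $\mathcal W'$.

As $\dim(\mathcal N_\lambda\cap\mathcal Y)=q-1>q-r$, there is $z\in\mathcal N_\lambda\cap\mathcal Y$ outside $\mathcal W$. The same relation holds for some $v+tz$ with $t\ne0$ and a constant $c'$. Subtraction gives

$$(c'-c)H^{-s}w\equiv t\,\varphi(Hw)\,z\qquad(w\in\mathcal W').$$

The left side has rank $0$ or $r\geq2$, and the right side has rank $1$. This is a contradiction.

*Step 3: the exceptional structures when $r=p$.* Now $p\le q$, so the deflated pair is not reciprocal. It can have type $(2,4)$ only if $(p,q,r)=(3,4,3)$. In that case $\mathcal W_1=\mathbb Cz$ and, as in Step 1, $H^{-1}z\notin\mathcal W+\mathbb Cv$ for generic $v$. Write $v=H^{-1}w-w'$ with $w,w'\in\mathcal W$.

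Suppose that deflation by $v+tz$ is cubic with constant $c_t\ne0$. In this quotient, $H^{-1}w$ equals $w'-tz$. Applying (2.3) to the images of $Hz$ and $w$ gives

$$H^2z+c_tH^{-1}z\in\mathcal W+\mathbb Cv,\qquad Hw+c_tH^{-1}(w'-tz)\in\mathcal W+\mathbb Cv .$$

By the first relation, $c_t$ does not depend on $t$. The second then holds for at most one $t$. □

**Lemma 3.3.** *Let a real pair be minimal and not reciprocal. Let $\pi$ be real and monic, with $1\le\deg\pi<p$ and $\pi(0)\neq0$. There is a real regular pair of type $(p-\deg\pi,q)$ such that $\pi\bar f$ is attainable for the original pair whenever $\bar f$ is attainable for the new one.*

**Proof.** By induction and (3.3), we may take $\pi$ irreducible. If it is linear, Lemma 3.2 applies, since the real vectors are Zariski dense in $\mathcal N_\lambda$.

Otherwise let $\lambda,\bar\lambda$ be its zeros. For $(v_1,v_2)\in\mathcal N_\lambda\times\mathcal N_{\bar\lambda}$ independent modulo $\mathcal W$, deflate by their span with $\Lambda=\operatorname{diag}(\lambda,\bar\lambda)$. This amounts to deflating by $v_1$ and then by the image of $v_2$.

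Since $v_1\notin\mathcal N_{\bar\lambda}$, the space $\mathcal N_{\bar\lambda}$ maps isomorphically onto the corresponding $q$-dimensional space of the first quotient. Two applications of Lemma 3.2 show that the result is regular for a Zariski dense set of $(v_1,v_2)$. By Lemma 2.2, it is regular generically.

The points $(v,\bar v)$ constitute a real form of $\mathcal N_\lambda\times\mathcal N_{\bar\lambda}$, so they are Zariski dense. One of them therefore gives a regular pair. For this point $\mathcal Z$ and $\Lambda$ are defined over $\mathbb R$, and $G$ can be taken real. □

We can now list the attainable polynomials. When $U$ is square and nonsingular, put

$$E=DU^{-1}AU-LU. \tag{3.5}$$

**Theorem 3.1.** *Let $(H,\mathcal W)$ be a real minimal pair, and let $f$ be admissible. All polynomials below are real.*

(a) *The pair is reciprocal with constant $c$ if and only if $p=q=r\geq2$ and $E=cI$. In that case, $f$ is attainable if and only if $f(\lambda)=\lambda^pg(\lambda+c/\lambda)$ with $g$ monic of degree $p$.*

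(b) *Let $p=q=r=2$ and let $E$ be nonscalar. Then $f$ is unattainable if and only if $f=g^2+h$, where $g$ is a monic quadratic with $g(0)=\frac12\operatorname{tr}E$, and $h$ has degree two and is positive on $\mathbb R\setminus\{0\}$.*

(c) *Let the pair be cubic with constant $c$. Then $f$ is unattainable if and only if $f=g^2+\lambda^2h$, where $g$ is a monic cubic with $g(0)=c$, and $h$ has degree two and is positive on $\mathbb R$.*

(d) *In every other case, $f$ is attainable.*

*In particular, if the pair is not reciprocal, every admissible polynomial with a real zero is attainable.*

**Proof.** Taking a Schur complement in $\lambda P_{-X}-H$ gives

$$\chi_{P_XH}=\chi_A\cdot\det\big(\lambda I-D-(\lambda X+L)(\lambda I-A)^{-1}U\big). \tag{3.6}$$

(a) For nonsingular $U$, this becomes

$$\chi_{P_XH}=\det(\lambda^2I-\lambda F+E),\qquad F=U^{-1}AU+D+XU, \tag{3.7}$$

where $F$ is arbitrary. Block multiplication shows that $(H^2+cI)\mathcal W\subset H\mathcal W$ is equivalent to $E=cI$. In that case (3.7) equals $\lambda^p\chi_F(\lambda+c/\lambda)$.

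(b) Write uniquely $f=g^2+h$, with $g$ as stated and $h=h_0+h_1\lambda+h_2\lambda^2$. Let $E_0\neq0$ be the traceless part of $E$, so that $h_0=\det E_0$. By (3.7), $f$ is attainable exactly when $h=\det(E_0+\lambda F_0)$ for a real traceless $F_0$.

On real traceless matrices of order two, the determinant is a quadratic form with signs $(+,-,-)$. In terms of its bilinear form we need $2\langle E_0,F_0\rangle=h_1$ and $\langle F_0,F_0\rangle=h_2$. There are four cases.

- If $h_0<0$, then $E_0^\perp$ is indefinite, and there is always a solution.
- If $h_0>0$, then $E_0^\perp$ is negative definite, and the condition is $4h_0h_2\le h_1^2$.
- If $h_0=0$ and $h_1\ne0$, adding multiples of $E_0$ to $F_0$ gives every $h_2$.
- If $h_0=h_1=0$, then $E_0^\perp$ is negative semidefinite of rank one, and the condition is $h_2\le0$.

The failures are exactly those stated.

(c) First consider any minimal pair with $q=r=2$. By (3.6) and Lemma 2.1,

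$$\chi_{P_XH}=\det R_X,\qquad R_X=Q_*^{-1}\big((\lambda I-D)Q-(\lambda X+L)T\Psi\big). \tag{3.8}$$

As $X$ varies, $R_X$ runs through the whole set $\mathcal R$ of Lemma 3.1, with $k_j=\alpha_j+1$ and the nonsingular constant term $R_0(0)$.

For type $(4,2)$, we have $k_1=k_2=3$ exactly when $\mathcal V=\mathcal W\oplus H\mathcal W\oplus H^2\mathcal W$. Suppose this holds, and put $J=\begin{bmatrix}0\\I_2\end{bmatrix}$. In the identity

$$(\lambda I-H)\begin{bmatrix}T\Psi\\Q\end{bmatrix}=JQ_*R_0(\lambda),$$

substitute $H$ for $\lambda$ on the left of the coefficients. It follows that $H^3JQ_*+JQ_*R_0(0)$ has range in $H\mathcal W+H^2\mathcal W$. So the pair is cubic with constant $c$ exactly when $k_1=k_2=3$ and $R_0(0)=cI$.

In that case, the elements of $\mathcal R$ are $gI+\lambda(F_1+\lambda F_2)$, with $g$ as stated and $F_1,F_2$ traceless. Their determinants are $g^2+\lambda^2\det(F_1+\lambda F_2)$. Since $c\neq0$, every admissible $f$ is uniquely $g^2+\lambda^2h$ with $\deg h\le2$. A binary quadratic form is a pullback of a form with signs $(+,-,-)$ exactly when it is not positive definite. This proves (c), type $(2,4)$ following by duality.

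(d) If $r=1$, write $U=uv^T$. Then (3.6) gives

$$\chi_{P_XH}=\chi_H-\lambda\,v^T\operatorname{adj}(\lambda I-D)\,X\operatorname{adj}(\lambda I-A)\,u .$$

By (2.2), the entries of $\operatorname{adj}(\lambda I-A)u$ form a basis of the polynomials of degree less than $p$. Those of $v^T\operatorname{adj}(\lambda I-D)$ do so for degree less than $q$. Their products span the polynomials of degree at most $n-2$, so every admissible $f$ is attainable.

Let $r\geq2$. If $f$ has a real factor of degree $p-1$, Lemma 3.3 leads to a minimal pair of type $(1,q)$. Comparing determinants in (3.3) shows that the remaining factor is admissible for this pair. Its rank is one, so we are done.

Otherwise $f$ has no real zero, and $p,q$ are even. By duality let $p\le q$. Then $q\geq4$, because $p=q=r=2$ belongs to (a) or (b). Using Lemma 3.3 if $p>2$, we reach a minimal pair of type $(2,q)$ that is not cubic. If its rank is one, we are done. If its rank is two, apply (3.8) to its dual. Here $k_1+k_2\ge6$, and the case $k_1=k_2=3$ with scalar constant term is excluded. Lemma 3.1 completes the proof of (d).

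The last assertion holds because the exceptions in (b) and (c) have no real zeros. □

Case (c) does occur. Let $\Pi$ be a cyclic permutation matrix of order three, and take $H=\Pi\otimes I_2$ with $q=2$. This pair is cubic with $c=-1$. The admissible polynomial

$$(\lambda^2+1)^3=(\lambda^3-1)^2+\lambda^2(3\lambda^2+2\lambda+3)$$

is therefore unattainable.

## 4. Comparison results

We first compare all coupling blocks with one another.

**Theorem 4.1.** *Let $H$ be real and nonsingular with $U\ne0$. Let $\omega\ne0$, and let $\gamma$ satisfy (3.2). Let the core have dimension $m$ and determinant $\Delta$, and let $\mathcal F$ be the possibly empty set of fixed eigenvalues.*

(a) *If $\omega^m\Delta<0$, or if the core is reciprocal with $c<0$, then $\rho(L_{\omega\gamma}(P_K))>1$ for every real $K$.*

(b) *Otherwise,*

$$\min_{K\in\mathbb R^{q\times p}}\rho(L_{\omega\gamma}(P_K))=\max\Big\{\big|1-|\omega|\,|\Delta|^{1/m}\big|,\ \max_{\mu\in\mathcal F}|1-\omega\mu|\Big\}.$$

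**Proof.** By (3.1), the eigenvalues of the iteration matrix are $1-\omega\mu$ for $\mu\in\mathcal F$, together with those of $I-\omega G$. Here $G$ is an arbitrary member of the class of the core.

If $\omega^m\Delta<0$, then $\omega G$ has a negative eigenvalue. If the core is reciprocal with $c<0$, the eigenvalues of $G$ come in pairs $\lambda,c/\lambda$. One of $\omega\lambda$ and $\omega c/\lambda$ is then a nonzero number with nonpositive real part. This proves (a).

In (b), the lower bound is Lemma 2.3. Put $\sigma=\operatorname{sign}(\omega)|\Delta|^{1/m}$. Since $\omega^m\Delta>0$, the polynomial $(\lambda-\sigma)^m$ is admissible. If the core is not reciprocal, it is attainable by Theorem 3.1. If the core is reciprocal, then $\Delta=c^{m/2}$ and $c=\sigma^2$, and Theorem 3.1(a) applies with $g(t)=(t-2\sigma)^{m/2}$. □

Next we compare the best coupling block with preconditioners that also use the diagonal blocks.

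**Theorem 4.2.** *Let $H$ be positive stable and satisfy (2.2). Let $\omega>0$, let $\gamma$ satisfy (3.2), and put $\delta=(\det H)^{1/n}$. There is a real $K$, independent of $\omega$, such that*

$$\rho(L_{\omega\gamma}(P_K))=|1-\omega\delta|\le\rho(L_{\omega\gamma'}(P))$$

*for every real $\gamma'$ and every real $P$ with $|\det P|=1$. For $\omega=1/\delta$, the iteration with $P_K$ reaches the solution in at most $n$ steps.*

**Proof.** The pair is its own core, and $\det H>0$. If it is reciprocal, then $c>0$, because the spectrum of $H$ is invariant under $\lambda\mapsto c/\lambda$. The preceding proof gives $K$ with $\chi_{P_XH}=(\lambda-\delta)^n$. Hence $I-\delta^{-1}P_XH$ is nilpotent. The inequality follows from (1.2) and Lemma 2.3. □

The competitors $P$ include $\widehat P_1$ and $\widehat P_2$, with arbitrary values in their off-diagonal positions. Positive stability holds for all nonsingular M-matrices.

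It also holds for the least squares problem $\min_w(Zw-d)^T\Sigma^{-1}(Zw-d)$, with $\Sigma$ symmetric positive definite and $Z$ of full column rank, written as

$$\begin{bmatrix}\Sigma&Z\\-Z^T&0\end{bmatrix}\begin{bmatrix}x\\w\end{bmatrix}=\begin{bmatrix}d\\0\end{bmatrix}.$$

Indeed, the eigenvalue belonging to a unit eigenvector $(x,w)$ has real part $x^*\Sigma x$, and $x=0$ would force $w=0$. For this system, (2.2) says exactly that no eigenvector of $\Sigma$ lies in $\ker Z^T$. This is automatic when $Z$ is square.

Finally, we compare the numbers of nonzero entries.

**Theorem 4.3.** *Fix $p,q\ge2$ and $\gamma\in\mathbb R$. For Lebesgue almost every $H$ with $\det H>0$, the following hold with $\delta=(\det H)^{1/n}$.*

(a) *Some real $K$ with at most $n+\min\{p,q\}-2$ nonzero entries gives $\rho(L_{\omega\gamma}(P_K))=|1-\omega\delta|$ for all $\omega>0$.*

(b) *Every real $K$ that gives this value for some $\omega>0$ has at least $n-1$ nonzero entries.*

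**Proof.** We may assume (3.2). By Lemma 2.3, the stated value is reached exactly when $\delta$ is the only eigenvalue of $P_XH$.

(a) Replacing $(H,\gamma)$ by $(H/\delta,\gamma\delta)$ leaves $X$ unchanged, so we first take $\delta=1$. Then $P_XH=G_0+JK\Phi$, where

$$G_0=P_{-\gamma L}H,\qquad J=\begin{bmatrix}0\\I_q\end{bmatrix},\qquad \Phi=(I_p-\gamma A)\,[A\ \ U].$$

These matrices satisfy

$$\det G_0=1,\qquad\operatorname{rank}J=q,\qquad\operatorname{rank}\Phi=p,\qquad\Phi G_0^{-1}J=0. \tag{4.1}$$

Let $j_1,j_2$ be the first two columns of $J$. Let $\phi$ be the first row of $\Phi$, and $\Phi'$ the matrix of its other rows. The signed maximal minors of

$$M(\lambda)=\begin{bmatrix}\lambda I-G_0&-j_1&-j_2\\ \phi&0&0\end{bmatrix}$$

form a null vector $(x(\lambda),u(\lambda))$, where $u$ has two components. Let the columns of $\Xi$ and $\Upsilon$ be the first $p-1$ Taylor coefficients of $x$ and $u$ at $\lambda=1$. Assume that

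1. $\Phi'\Xi$ is nonsingular;
2. with $K'=\Upsilon(\Phi'\Xi)^{-1}$ and $G_1=G_0+[j_1\ j_2]K'\Phi'$, the rows $\phi G_1^i$, $i\ge0$, span a space of dimension $q+1$.

Place $K'$ in rows $1,2$ and columns $2,\dots,p$ of $K$. Then $(\lambda I-G_1)x$ is divisible by $(\lambda-1)^{p-1}$, and $\phi x=0$. So the columns of $\Xi$ form a Jordan chain of $G_1$ for the eigenvalue $1$, spanning a space $\mathcal Z\subset\ker\phi$.

A first column $\kappa$ of $K$ adds $J\kappa\phi$ to $G_1$ and does not disturb this chain. Also $\mathcal Z\cap\operatorname{im}J=0$, since $\Phi G_1^{-1}J=0$ while $\Phi G_1^{-1}$ is injective on $\mathcal Z$. By condition 2, the system induced by $(G_1,\phi)$ on $\mathbb R^n/\mathcal Z$ is observable. The characteristic polynomial of $G_1+J\kappa\phi$ on this quotient is therefore an injective affine function of $\kappa\in\mathbb R^q$.

Its values are monic of degree $q+1$ with constant term $(-1)^{q+1}$. By counting dimensions, $(\lambda-1)^{q+1}$ is one of them. The resulting $K$ has at most $2(p-1)+q=n+p-2$ nonzero entries.

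We now exhibit a triple (4.1) satisfying conditions 1 and 2. Let $G_0$ be multiplication by $s$ on $\mathbb R[s]/(s-1)^n$, and let $\theta_i$ extract the coefficient of $(s-1)^i$. Put $\phi=\theta_q$, and let $\mathcal Z_0$ be the ideal generated by $(s-1)^{q+1}$. It has dimension $p-1$ and lies in the kernel $\mathcal H$ of

$$\phi G_0^{-1}=\theta_q-\theta_{q-1}+\dots\pm\theta_0.$$

Since $p,q\ge2$, we can choose $j_1,j_2\in\mathcal H$ with

$$(\theta_0,\theta_1)(j_1)=(1,0),\qquad(\theta_0,\theta_1,\theta_{q+1})(j_2)=(0,1,1).$$

Extend them to a basis $J$ of a complement of $\mathcal Z_0$ in $\mathcal H$. Extend $\phi$ to a matrix $\Phi$ with $p$ rows and kernel $G_0^{-1}\operatorname{im}J$. Then (4.1) holds, and $\Phi'$ is injective on $\mathcal Z_0$.

A left null vector of $M(1)$ has the form $(\eta\theta_{q+1}+\eta'\theta_0,\eta)$, with first component vanishing on $j_1$ and $j_2$. It is therefore zero. Hence, modulo $(\lambda-1)^{p-1}$, every null vector of $M$ is a scalar polynomial multiple of $(x,u)$. One such vector is

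$$\Big(\sum_{i=0}^{p-2}(\lambda-1)^i(s-1)^{n-1-i},\ 0\Big),$$

and it is nonzero at $\lambda=1$. Thus $\Upsilon=0$, $\operatorname{im}\Xi=\mathcal Z_0$ and $G_1=G_0$. Both conditions hold.

Every triple (4.1) comes from a matrix $H$ with $\gamma=0$: choose a basis in which $J$ has the form above and $\Phi G_0^{-1}=[I_p\ 0]$. So conditions 1 and 2 define a Zariski open subset of $SL_n(\mathbb R)\times\mathbb R$ that meets the slice $\gamma=0$, and hence all but finitely many slices. It has full measure in each slice it meets. Undoing the scaling and applying Fubini's theorem gives the bound $n+p-2$ almost everywhere.

The transposition $(G_0,J,\Phi)\mapsto(G_0^T,\Phi^T,J^T)$ preserves (4.1) and exchanges $p$ and $q$. The same argument then gives $n+q-2$.

(b) The real matrices $G$ with a single eigenvalue form an algebraic set of dimension $n^2-n+1$. If $G=P_XH$, its upper left block is $A$, and its lower left block is $(L+KA)(I_p-\gamma A)$. Hence $L$, $X$ and $H=P_{-X}G$ are rational functions of $(G,K)$. If $K$ is supported on $n-2$ given positions, then $H$ lies in a semialgebraic set of dimension at most $n^2-1$. There are finitely many choices of positions. □

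## 5. Numerical example

**Example 5.1.** Let $p=q=2$ and

$$H=\frac1{40}\begin{bmatrix}35&-5&-24&0\\-5&35&0&-24\\-24&0&35&-5\\0&-24&-5&35\end{bmatrix},\qquad K_*=\frac1{300}\begin{bmatrix}324&43\\43&226\end{bmatrix}.$$

Then $H$ is an irreducible M-matrix with $B,C\ge0$ and $L,U\le0$. It satisfies (2.2), and $\delta=3/5$.

Take $\gamma=0$, so that $X=K_*$. In the basis $(1,1)^T,(1,-1)^T$, the matrices in (3.7) are

$$\frac{E}{\delta^2}=\begin{bmatrix}9/16&0\\0&16/9\end{bmatrix},\qquad\frac F\delta=\begin{bmatrix}36/25&-49/300\\-49/300&64/25\end{bmatrix}.$$

Expansion gives $\det(\lambda^2I-\lambda F+E)=(\lambda-\delta)^4$, so $K_*$ is optimal. Table 1 compares it with the preconditioners of [17] and [8].

**Table 1.** Spectral radii for $\gamma=0$, to three decimals

| Preconditioner | Off-diagonal entries | $\omega$ | $\rho$ |
|---|---|---|---|
| $I$ | 0 | 1 | 0.850 |
| $P_{K_2}$ of [17] | 2 | 1 | 0.780 |
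| $\widehat P_2$ of [8] | 4 | 1 | 0.773 |
| $P_{K_*}$ | 4 | 1 | 0.400 |
| $P_{K_*}$ | 4 | 5/3 | 0 |

## 6. Conclusions

Under (3.2), we have found every spectrum that a real coupling block can give the GAOR iteration matrix, and the smallest spectral radius. Apart from the fixed eigenvalues and the determinant, the only constraints are the reciprocal symmetry and two real obstructions for cores of dimensions four and six. For positive stable matrices satisfying (2.2) and $\omega>0$, unit triangular diagonal blocks cannot improve on the optimal coupling block.

These results describe what the preconditioners can achieve in exact arithmetic. We do not claim that an optimal $K$ is nonnegative, cheap to compute or insensitive to rounding. The exact number of entries needed, between the two bounds of Theorem 4.3, is left open.
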